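# Learning-Rate Jitter Decides Whether Muon Converges in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Huang, Chi and Chen (2026) proved condition-number-free guarantees for simplified Muon on matrix factorization. Their initialization is either exactly orthogonal or shrinks with the target accuracy, and their geometrically decaying learning rates carry random prefactors that serve to rule out degenerate gradients. We ask what happens when a single run, from a fixed small initialization, is never stopped. The answer depends on the prefactors. If they are redrawn at every step, and the decay factor exceeds a universal constant, the run converges linearly to the target with high probability. This holds for every positive semidefinite target and every search rank at least its rank, at a rate independent of conditioning, dimension and eigengaps. Moreover, Muon's time-averaged preconditioner converges to a multiple of ScaledGD's. If the prefactor is drawn only once, Muon can instead stall forever, already on a rank-one $2\times2$ target and from arbitrarily small generic initializations. Both results come from the transverse stability of Muon's decoupled trajectories, which the jitter reverses.

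## 1 Introduction

Muon (Jordan et al., 2024) replaces a matrix gradient by its polar factor. A leading explanation of its speed is that the iterates align with the spectrum of the problem, after which all modes converge independently and at the same rate. This paper asks whether the alignment lasts.

### 1.1 The Muon algorithm and prior theory

Let $M\in\mathbb R^{d\times d}$ be positive semidefinite, with nonzero eigenvalues $\lambda_{\max}\ge\lambda_1\ge\dots\ge\lambda_r>0$. For $k\ge r$, consider $f(U)=\frac14\|UU^\top-M\|_{\rm F}^2$ on $\mathbb R^{d\times k}$. Simplified (momentum-free) Muon is

$$
U_{t+1}=U_t-\eta_t\,\mathsf{msign}(G_t),\qquad G_t=(U_tU_t^\top-M)U_t,\qquad U_0=\alpha\Theta. \tag{1}
$$

Here $\mathsf{msign}(G)$ is a nearest matrix to $G$, in Frobenius norm, with orthonormal columns or rows. It is unique when $G$ has full rank, and ties may be broken arbitrarily. The learning rates are

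$$
\eta_t=\xi_t\sqrt{\lambda_{\max}}\,\rho^t,\qquad \xi_t\sim\mathsf{Unif}[1,2].
$$

We call the schedule *jittered* if the $\xi_t$ are independent, and *unjittered* if they all equal one number $\xi$.

Ma et al. (2026, Theorem 1) use both schedules. For $k\ge d$ and $\Theta\Theta^\top=I$, they prove that the unjittered schedule converges at rate $\rho$. For $k<d$ and a random orthonormal $\Theta$, they prove that the jittered schedule attains accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ steps.

The second proof requires $\alpha\lesssim\varepsilon^{1+\zeta}$, with $\zeta$ itself growing as $\varepsilon\to0$. It therefore does not show that any single run converges. In both proofs, randomness serves only to keep the singular values of the gradient away from zero.

### 1.2 This paper: stabilization by jitter

We fix $\alpha$ first and then let $t\to\infty$.

- *Convergence with jitter.* For $\rho$ above a universal constant, one run reaches every accuracy at rate $\rho$ (Theorem 1). The initialization may be Gaussian, and $M$ may have repeated or arbitrarily close eigenvalues.
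- *A link to ScaledGD.* Along that run, Muon's normalized preconditioner averages to a multiple of $U^\top U$. This proves a time-averaged form of the heuristic in Ma et al. (2026, Appendix A).
- *Stalling without jitter.* For $M=\mathrm{diag}(1,0)$ and every rational $\rho\in[0.9,1)$, the unjittered error never falls below $\alpha^{13(1-\rho)}$ (Theorem 2).

| schedule | initialization | conclusion | paper |
|---|---|---|---|
| unjittered | exactly orthogonal, $k\ge d$ | error $O(\rho^t)$ for all $t$ | Ma et al. (2026) |
| jittered | orthonormal, $k<d$, scale depends on $\varepsilon$ | error $\le\varepsilon$ at one time | Ma et al. (2026) |
| jittered | generic, any $k\ge r$, fixed small scale | error $O(\rho^t)$ for all $t$ | Theorem 1 |
| unjittered | generic, $d=k=2$, fixed small scale | error bounded away from $0$ | Theorem 2 |

### 1.3 Additional related work

Rhee et al. (2026) study the onset of alignment through scaling arguments and analyze geometric annealing for aligned weights. Parviz et al. (2026) find empirically that Muon's performance on factorization is sensitive to tuning. Gonon et al. (2026) show that noise frees constant-step Muon from a lattice on an isotropic quadratic. That obstruction lies within the decoupled scalar dynamics, whereas ours is transverse to them. Parshakova et al. (2026) prove non-convergence on nonsmooth convex functions. ScaledGD is due to Tong et al. (2021).

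Several ideas come from outside the Muon literature. Testing an invariant manifold by its transverse Lyapunov exponents is classical (Ashwin et al., 1996). Altschuler and Parrilo (2024) analyze random stepsizes for gradient descent through expected log-multipliers. The chain $u\mapsto|u-\xi|$ and its stationary law are well studied (Feller, 1971; Abrams et al., 2002; Mattingly, 2002). We need the two-point motion of a slightly expanding version of this chain; see Homburg and Kalle (2025) for two-point motions of other random interval maps.

### 1.4 Notation

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and set $\beta=1/\rho$ and $\sigma_i=\sqrt{\lambda_i}$. A subscript $+$ denotes the value after one step. The binary entropy is $\mathsf h(s)=-s\log s-(1-s)\log(1-s)$. By rescaling, all proofs take $\lambda_{\max}=1$.

## 2 Main results: two schedules

### 2.1 Convergence guarantees with jitter

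**Theorem 1.** *There is a universal constant $\rho_0<1$ with the following property. Fix $\rho\in[\rho_0,1)$, $\delta>0$, a target $M$, and a full-rank $\Theta\in\mathbb R^{d\times k}$ with $\mathrm{rank}(M\Theta)=r$. There is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0]$, the jittered iteration (1) satisfies the following with probability at least $1-\delta$.*

*(a) Simultaneously for all $t\ge0$,*
$$\|U_tU_t^\top-M\|\le10\lambda_{\max}\rho^t .$$

*(b) With $U_\infty=\lim_tU_t$ and a constant $c_\rho>0$ depending only on $\rho$,*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\rho^{-t}(G_t^\top G_t)^{1/2}=c_\rho\sqrt{\lambda_{\max}}\;U_\infty^\top U_\infty .$$

Taking $\rho=\rho_0$, the same run reaches every accuracy $\varepsilon$ in $O(\log(\lambda_{\max}/\varepsilon))$ steps, with a universal constant. Part (b) compares the two preconditioners: Muon steps along $G(G^\top G)^{-1/2}$, and ScaledGD along $G(U^\top U)^{-1}$.

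**Remark 1.** We do not compute $\rho_0$, and our proof takes it close to $1$. The threshold $\alpha_0$ is not explicit either. It may depend on $M,\Theta,\rho,\lambda_{\max},\delta$, but on no horizon or accuracy.

### 2.2 Comparison with the unjittered schedule

**Theorem 2.** *Let $d=k=2$, $M=\mathrm{diag}(1,0)$, and $\eta_t=\xi\rho^t$ with $\rho\in[0.9,1)$ rational. Let $\Theta$ be invertible, with rows that are not orthogonal. For almost every $\xi\in[1,2]$ and all sufficiently small $\alpha>0$,*
$$\inf_{t\ge0}\|U_tU_t^\top-M\|\ge\alpha^{13(1-\rho)} .$$

For example, take this target, a Gaussian $\Theta$, and a rational $\rho<1$ close to $1$. The two theorems and bounded convergence give

$$
\lim_{\alpha\to0}\mathbb P\big(U_tU_t^\top\to M\big)=
\begin{cases}1&\text{if the prefactor is redrawn at every step,}\\0&\text{if it is drawn once.}\end{cases}
$$

### 2.3 Intuition

The following picture is not used in the proofs. Let $u$ be the error of one singular value in units of the current step. One step multiplies a small misalignment of the corresponding singular vector by about $1-c/u$, where $c\in(0,1)$ is a ratio of curvatures.

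Without jitter, and with slow decay, $u$ ends up alternating between values near $0$ and near $1$. Every second step then amplifies the misalignment strongly. Jitter spreads $u$ out. If $u$ were uniform on $[0,1]$, the growth exponent would be
$$\int_0^1\log|1-c/u|\,du=-\mathsf h(c)<0 .$$

## 3 Analysis for the jittered schedule (proof of Theorem 1)

We first study the scalar dynamics, then linearize Muon around them. Steps 3 and 4 show that near-alignment persists and that a small initialization produces it. Throughout, $\beta\le1.001$.

If $k>d$, write $\Theta=\Theta'R$ with $\Theta'$ square and $RR^\top=I_d$. Then $U_t=U_t'R$ as long as the gradients have full rank, which holds on the event constructed below. So we assume $k\le d$.

### 3.1 Step 1: scalar dynamics and transverse exponents

In units of $\rho^t$, the error of a decoupled singular value follows
$$x_+=\beta\,(x-\xi\operatorname{sign}x). \tag{2}$$
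This map preserves $[-2\beta,2\beta]$. Given the past, $|x_+|$ has density at most $2$.

The *pair chain* runs two copies $x,x'$ with the same $\xi$'s. It lives on $\{xx'\ne0,\ |x|\ne|x'|\}$, and we identify $(x,x')$ with $-(x,x')$. Its coordinates are
$$
w=\tfrac12(|x|+|x'|),\quad v=\tfrac12\big||x|-|x'|\big|,\quad \epsilon=\operatorname{sign}(xx'),\quad \epsilon'=\operatorname{sign}(|x|-|x'|).
$$
Of the two numbers $(x\pm x')/2$, the one of larger modulus undergoes (2), and the other is multiplied by $\beta$. Hence
$$\{w_+,v_+\}=\{\beta|w-\xi|,\ \beta v\}. \tag{3}$$

For $g\in[0,1]$, define the multiplier
$$m_g(x,x',\xi)=1-\frac{\xi\,(1-\epsilon\sqrt{1-g^2})}{(1+g)|x|+(1-g)|x'|}. \tag{4}$$
In particular, $m_1=1-\xi/(2|x|)$ does not involve $x'$.

**Lemma 1.** *The pair chain has a unique stationary law $\pi$. Put $\gamma(g)=\mathbb E_\pi\log|m_g|$, with $\xi$ independent of the state.*

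*(a) Under $\pi$, the signs $\epsilon,\epsilon'$ are uniform, and $\epsilon$, $\epsilon'$, $(w,v)$ are independent.*

*(b) For $n\ge1$, $\mathbb E_\pi v^{n+1}\le C_n(1-\rho)^n$, with $C_n$ independent of $\rho$.*

*(c) Fix $\rho,g$, and start from any state with $|x|,|x'|,v\ge N^{-4}$. With probability $1-O(N^{-3/4})$, the averages of $\log|m_g|$ and $|x|$ over the first $N$ steps are within $N^{-1/8}$ of $\gamma(g)$ and $\mathbb E_\pi|x|$.*

**Lemma 2.** *There is a universal $\rho_0<1$ such that, for all $\rho\in[\rho_0,1)$,*
$$\gamma(g)<\log\rho\quad\text{for every }g\in(0,1],\qquad\text{and}\qquad\gamma(1)<5\log\rho .$$

Both lemmas are proved in Appendix A. The parameter $g$ will be a relative eigengap. Since $\gamma(0)=\log\rho$ exactly, the main difficulty is to find one $\rho_0$ that works for arbitrarily small $g$.

### 3.2 Step 2: one step of Muon near alignment

In an eigenbasis, $M=\Sigma^2\oplus0$ with $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. Iteration (1) commutes with right multiplication by orthogonal matrices. With $\tau=\rho^t$, we may therefore write
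$$
U_t=\begin{pmatrix}S&0\\Y&Z\end{pmatrix},\qquad S=\Sigma+\tau(D+W)\succ0 .
$$
Here $D=\mathrm{diag}(x_i)$, and $W$ is symmetric with zero diagonal. Let $\tau z_l$ be the singular values of $Z$. Empty blocks are ignored.

For $i<j$, put $g_{ij}=(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$. In the rest of this section, constants may depend on $M,d,k,\rho$.

**Lemma 3.** *Let $K\ge1$, and let $K^3\phi$ be sufficiently small. Suppose that*
$$|x_i|,z_l\in[1/K,3],\qquad\|W\|\le\phi,\qquad\tau\le\phi^2,\qquad\|Y\|\le\tau^4 .$$
*Then $G_t$ has full rank and, with the singular values suitably ordered,*
$$
\begin{aligned}
x_{i,+}&=\beta(x_i-\xi\operatorname{sign}x_i)+O(K^3\phi^2),\\
z_{l,+}&=\beta|z_l-\xi|+O(K^3\phi^2),\\
W_{ij,+}&=\beta\,m_{g_{ij}}(x_i,x_j,\xi)\,W_{ij}+O(K^3\phi^2),\\
Y_+&=Y\,\mathrm{diag}\big(1-\xi/(2|x_i|)\big)+O(K^3\phi\|Y\|).
\end{aligned}
$$

*Proof.* The gradient is
$$
G=\begin{pmatrix}(S^2-\Sigma^2)S+SY^\top Y&SY^\top Z\\YS^2+(YY^\top+ZZ^\top)Y&(YY^\top+ZZ^\top)Z\end{pmatrix}.
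$$
Setting $Y=0$ changes it by $O(\tau^4)$ and gives a block-diagonal matrix with least singular value $\gtrsim\tau^3/K^3$. So $G$ has full rank.

For matrices of full column rank, $\|\mathsf{msign}A-\mathsf{msign}B\|\le C\|A-B\|/\sigma_{\min}(A)$ (Li, 1995). Put $E=D+W$ and $F=(\Sigma E+E\Sigma)\Sigma$, so that $(S^2-\Sigma^2)S=\tau F+O(\tau^2)$. Then
$$P:=\mathsf{msign}\,G=\mathsf{msign}(F)\oplus\mathsf{msign}(Z)+O(K^3\tau). \tag{5}$$

*The block $S$.* We have $F_{ii}=2\lambda_ix_i$ and $F_{ij}=(\sigma_i+\sigma_j)\sigma_jW_{ij}$. Let $\epsilon_{ij}=\operatorname{sign}(x_ix_j)$. Expanding the polar factor at the diagonal part of $F$ gives, for $i\neq j$ in $\{1,\dots,r\}$ and up to $O(K^3\phi^2)$,
$$P_{ii}=\operatorname{sign}x_i,\qquad P_{ij}=\frac{F_{ij}-\epsilon_{ij}F_{ji}}{|F_{ii}|+|F_{jj}|}.$$
From now on, numerical subscripts on $P,G,H$ denote blocks. To the same accuracy,
$$
(P_{11}\Sigma+\Sigma P_{11}^\top)_{ij}=(\sigma_i+\sigma_j)W_{ij}\,\frac{(\sigma_i-\epsilon_{ij}\sigma_j)^2}{2\lambda_i|x_i|+2\lambda_j|x_j|}.
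$$
The top-left block of $U_+U_+^\top$ is $S_+^2$. Therefore
$$\rho(\Sigma E_++E_+\Sigma)=\Sigma E+E\Sigma-\xi(P_{11}\Sigma+\Sigma P_{11}^\top)+O(\tau).$$
Its entries give the formulas for $x_{i,+}$ and $W_{ij,+}$.

*The block $Y$.* The matrix $H=P^\top G$ is symmetric, and $PH=G$. Its blocks satisfy
$$H_{11}=\tau\big(2\Sigma^2|D|+O(K\phi)\big),\qquad H_{12}=O\big(\tau\|Y\|+\tau^3\|P_{21}\|\big).$$
It follows that
$$P_{21}H_{11}=G_{21}-P_{22}H_{12}^\top=Y\Sigma^2+O\big(\tau\|Y\|+\tau^3\|P_{21}\|\big).$$
This gives first $\|P_{21}\|=O(K\|Y\|/\tau)$, and then
$$\tau P_{21}=Y(2|D|)^{-1}+O(K^3\phi\|Y\|).$$
Also $P_{11}^\top P_{12}=-P_{21}^\top P_{22}$, so $\|P_{12}\|\le2\|P_{21}\|$. With $\hat Z=Z-\eta P_{22}$, the bottom-left block of $U_+U_+^\top$ is
$$Y_+S_+=(Y-\eta P_{21})(S-\eta P_{11})^\top-\eta\hat ZP_{12}^\top .$$
Thus $Y_+=Y-\eta P_{21}+O(K\tau\|Y\|)$, as required.

*The block $Z$.* The bottom-right block gives $Z_+Z_+^\top=\hat Z\hat Z^\top+O(K^2\|Y\|^2)$. By (5), the singular values of $\hat Z$ are $\tau|z_l-\xi|+O(K^3\tau^2)$. ∎

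### 3.3 Step 3: alignment persists

By Lemma 2, we can choose $\gamma_*>0$ such that $\rho\le e^{-2\gamma_*}$, and $\gamma(g_{ij})\le\log\rho-3\gamma_*$ whenever $\lambda_i>\lambda_j$. Call a time $t=n^3$ *good* if the following hold in some eigenbasis of $M$:

- **(G1)** $\|W\|_{\rm F}\le e^{-\gamma_*t}$, $\|Y\|_{\rm F}\le\rho^{5t}$, and $W_{ij}=0$ whenever $\lambda_i=\lambda_j$.
- **(G2)** All $|x_i|,z_l$ lie in $[t^{-2},2\beta]$, and $\big||x_i|-|x_j|\big|\ge t^{-2}$ whenever $\lambda_i\ne\lambda_j$.

Let $n$ be large, and condition on a history for which $t=n^3$ is good. We show that $t'=(n+1)^3$ is good with probability $1-O(n^{-3/2})$.

Put $N=t'-t\asymp n^2$. From the values at time $t$, run the exact recursions (2) and $z_+=\beta|z-\xi|$ with the actual prefactors. Call the resulting sequences $\tilde x_i,\tilde z_l$. With probability $1-O(n^{-3/2})$, all of the following hold.

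1. Throughout $(t,t']$, all $|\tilde x_i|,\tilde z_l$ lie in $[2t^{-2},2\beta-t^{-2}]$.
2. At time $t'$, $\big||\tilde x_i|-|\tilde x_j|\big|\ge2t^{-2}$ whenever $\lambda_i\ne\lambda_j$.
3. The conclusion of Lemma 1(c) holds for each such pair with $g=g_{ij}$, and for each $\tilde x_i$ with $g=1$ and an auxiliary partner.

Indeed, the first event fails with probability $O(Nt^{-2})$ by the density bound. So does the second, because (3) gives $v_{t'}\ge\min\{\beta^Nv_t,\ \min_s|w_s-\xi_s|\}$.

On these events, apply Lemma 3 inductively with $K=t^2$ and $\phi=(CK)^Ne^{-\gamma_*t}$, for a large constant $C$. Each multiplier is $O(K)$, and $(CK)^N=e^{o(t)}$. Hence throughout $[t,t']$,
$$
\|W\|\le\phi,\qquad\|Y\|\le e^{o(t)}\|Y_t\|,\qquad|x_i-\tilde x_i|+|z_l-\tilde z_l|\le e^{-2\gamma_*t+o(t)} .
$$
These bounds preserve the hypotheses of Lemma 3 and force $x_i$ and $\tilde x_i$ to have the same sign. This closes the induction.

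The true multipliers thus differ from their reference values $\tilde m$ by at most $e^{-2\gamma_*t+o(t)}$. Multiplying over the block,
$$
\begin{aligned}
W_{ij,t'}&=W_{ij,t}\prod\beta\tilde m_{g_{ij}}+O\big(e^{-2\gamma_*t+o(t)}\big),\\
Y_{t'}&=Y_t\,\mathrm{diag}\Big(\prod\tilde m_1\Big)+O\big(e^{-\gamma_*t+o(t)}\|Y_t\|\big).
\end{aligned}
$$
By event 3 and Lemma 2, the first product has modulus at most $e^{-2\gamma_*N}$ when $\lambda_i\ne\lambda_j$. The second has modulus at most $\rho^{5N}/2$. Since $N=o(t)$, both norm bounds in (G1) hold at $t'$.

Finally, rotate the basis within each eigenspace of $\Sigma$ so as to diagonalize the corresponding block of $D+W$. This increases neither Frobenius norm, and by Weyl's inequality it moves each $x_i$ by at most $\|W\|$. Events 1 and 2 now give (G2), so $t'$ is good.

### 3.4 Step 4: initialization and conclusion

The polynomial $\det\big(\Theta^\top(\alpha^2\Theta\Theta^\top-M)\Theta\big)$ in $\alpha$ is nonzero, so $G_0$ has full rank for small $\alpha>0$.

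Take any sequence $\alpha\to0$, and pass to a subsequence along which $\mathsf{msign}(G_0)\to P$. Since $G_0/\alpha\to-M\Theta$, the range of $P$ contains that of $M$. Thus $U_1\to-\eta_0P$, for which $S=\eta_0I$, $Y=0$ and $Z^\top Z=\eta_0^2I$. This is the first-step alignment found by Ma et al. (2026).

The trajectory from $-\eta_0P$ is decoupled. With $\sigma_i=0$ for $i>r$, its singular values obey
$$s_{i,1}=\eta_0,\qquad s_{i,t+1}=\big|s_{i,t}-\eta_t\operatorname{sign}(s_{i,t}-\sigma_i)\big|. \tag{6}$$
Each $s_{i,t}$ is a signed sum of $\eta_0,\dots,\eta_{t-1}$. So almost surely $s_{i,t}\notin\{0,\sigma_i\}$, and $|s_{i,t}-\sigma_i|\ne|s_{j,t}-\sigma_j|$ whenever $\sigma_i\ne\sigma_j$. In particular, all gradients along this trajectory have full rank, and $U_t$ converges to it for every fixed $t\ge1$.

By induction, $|s_{i,t}-\sigma_i|\le2\beta\rho^t$. Hence the limiting factorization error is at most $8\beta\rho^t<9\rho^t$.

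Once $2\rho^t<\sigma_r$, the normalized errors for $i\le r$ follow (2) exactly. The density bound and (3) then show that the limiting trajectory satisfies (G2) strictly at time $n^3$, with probability tending to $1$ as $n\to\infty$.

Choose $n_0$ so that this failure probability, plus $\sum_{n\ge n_0}O(n^{-3/2})$, is below $\delta/2$. Then take $\alpha$ small along the subsequence. With probability at least $1-\delta$, claim (a) holds up to time $n_0^3$, and every block from then on behaves as in Step 3. The bounds of Step 3 give (a) at all later times. Since the original sequence was arbitrary, this holds for all small $\alpha$.

The same bounds give, in the eigenbasis used for each block,
$$\rho^{-t}(G_t^\top G_t)^{1/2}=2\,U_t^\top(|D_t|\oplus0)\,U_t+o(1).$$
By event 3, the block averages of $|D_t|$ tend to $(\mathbb E_\pi|x|)I_r$. This proves (b) with $c_\rho=2\mathbb E_\pi|x|$. ∎

## 4 Analysis for the unjittered schedule (proof of Theorem 2)

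### 4.1 Step 1: exact formulas

Up to a right orthogonal factor, $U=\begin{pmatrix}a&0\\y&z\end{pmatrix}$ with $a>0$ and $z\ge0$. Then $\det G=az\,[(a^2-1)z^2-y^2]$, and
$$\mathsf{msign}\,G=\begin{pmatrix}p&-\chi q\\q&\chi p\end{pmatrix},\qquad p^2+q^2=1,\quad\chi=\pm1,$$
where $\chi=\operatorname{sign}\det G$ if $\det G\ne0$. With $\nu=\|G\|_*$, direct computation gives
$$
\begin{aligned}
\nu p&=(a^2-1+y^2)a+\chi(y^2+z^2)z,&\qquad\nu q&=y\,(a^2+y^2+z^2-\chi az),\\
a_+^2&=a^2-2\eta ap+\eta^2,&a_+y_+&=(a-\eta p)y-\eta(a-\chi z)q .
\end{aligned}\tag{7}
$$

**Lemma 4.** *If $y^2>(a^2-1)z^2$, then $\|U_+\|_*\ge\|U\|_*$.*

*Proof.* We have $\|U\|_*=\max_O\langle U,O\rangle$ over orthogonal $O$. Planar rotations are Frobenius-orthogonal to planar reflections. If $z>0$, the maximizer is a rotation and $\mathsf{msign}\,G$ is a reflection. If $z=0$, there are maximizers of both kinds. In either case some maximizer satisfies $\langle U_+,O\rangle=\langle U,O\rangle$. ∎

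### 4.2 Step 2: the limiting trajectory

Let $\theta_1,\theta_2$ be the rows of $\Theta$. For small $\alpha$, the sign of $\det G_0$ is constant and nonzero. Hence $\mathsf{msign}\,G_0=P+O(\alpha^2)$, where $P$ is orthogonal with first row $-\theta_1/\|\theta_1\|$. Therefore
$$a_1,z_1=\xi+O(\alpha),\qquad y_1=\alpha\langle\theta_1,\theta_2\rangle/\|\theta_1\|+O(\alpha^2).$$

Let $\tilde a_t,\tilde z_t$ follow (6) with targets $1$ and $0$. Both have the form $\xi\sum_{s<t}\pm\rho^s$, which is nonzero by the rational root theorem. Outside countably many $\xi$, also $\tilde a_t\ne1$ for all $t$.

By (7), the limit of $y_+/y$ as $y\to0$ vanishes only if
$$\chi(a^2-1)a+z^3=\eta\,(2a^2+2z^2-2\chi az-1).$$
For each sign pattern, this is a polynomial equation in $\xi$. It is nontrivial, because its linear terms agree only if $\sum_{s\le t}\pm\rho^s=0$. After discarding countably many more $\xi$, we obtain for each fixed $t\ge1$
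$$a_t=\tilde a_t+O(\alpha),\qquad z_t=\tilde z_t+O(\alpha),\qquad|y_t|\asymp\alpha. \tag{8}$$

Put $u_t=|\tilde a_t-1|/\eta_t$. By induction, $u_t\le\beta$ and $\tilde z_t\le\beta\eta_t$. Once $2\rho^t<1$, the sequence $u_t$ follows the tent map $u\mapsto\beta|u-1|$. At the first such time, $u_t$ has a bounded density when $\xi$ is uniform.

For a piecewise linear expanding interval map, the iterated images of Lebesgue measure have uniformly bounded densities (Lasota and Yorke, 1973). By Borel–Cantelli, for almost every $\xi$ we have $u_t\ge2t^{-2}$ eventually, and $u_t$ never equals the fixed point. Fix such a $\xi$.

While the orbit stays in $[0,1]$, its distance to the fixed point grows by the factor $\beta$. So it eventually exceeds $1$, and then enters $J=[0,\beta(\beta-1)]$. For $\beta\le10/9$, the tent map sends $J\subset[0,10/81]$ into $[0.97,\beta]$, and its square sends $J$ into $J$.

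Choose a large $t_0$ such that $u_{t_0}\in J$ and $u_t\ge2t^{-2}$ for all $t\ge t_0$.

### 4.3 Step 3: the misalignment grows

Let $A=2/(1-\rho)$ and
$$T=\min\{t\ge t_0:\ |y_t|>\eta_t^{5/4}\ \text{ or }\ z_t>A\eta_t\}.$$
By (8), $T\to\infty$ as $\alpha\to0$, and $|a_{t_0}-\tilde a_{t_0}|\le|y_{t_0}|^{9/10}$ for small $\alpha$. Below, $C$ depends only on $\rho$, and $o(1)$ terms are uniformly small when $t_0$ is large.

We prove by induction that
$$|a_t-\tilde a_t|\le C\eta_t^{9/8}\qquad(t_0\le t\le T). \tag{9}$$
Suppose this holds up to a time $t<T$. Then $x_t=a_t-1$ has the sign of $\tilde a_t-1$, and $|x_t|/\eta_t=u_t+o(1)$ lies in $[t^{-2},2]$. By (7), $\nu=2|x_t|(1+o(1))$ and $\eta_tq^2\le Ct^4\eta_t^{1/4}|y_t|$. Consequently,
$$
\big|x_{t+1}-(x_t-\eta_t\operatorname{sign}x_t)\big|\le|y_t|,\qquad\frac{y_{t+1}}{y_t}=1+o(1)-(1+o(1))\frac{\eta_t}{2|x_t|}. \tag{10}
$$

The last ratio has modulus at least $3$ when $t-t_0$ is even, and at least $0.48$ when $t-t_0$ is odd. Thus $|y_s|\le3\cdot1.2^{\,s-t}|y_t|$ for $t_0\le s\le t$. Summing the errors in (10),
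$$|a_{t+1}-\tilde a_{t+1}|\le|y_{t_0}|^{9/10}+\sum_{s=t_0}^t|y_s|\le21\,|y_t|^{9/10}\le21\,\eta_t^{9/8},$$
which proves (9).

The growth of $y_t$ also gives $T\le\log(1/\alpha)/\log1.2+O(1)$. Since $\log\beta\le\frac{10}9(1-\rho)$, for small $\alpha$ we get
$$\eta_T^2\ge\alpha^{13(1-\rho)}. \tag{11}$$

### 4.4 Step 4: the redundant mode is stranded

We claim that $z_T>A\eta_T$. Suppose not, so that $|y_T|>\eta_T^{5/4}$. Fix an integer $L$ with $\beta^{L-6}>2(A+3)$.

By (10), one step multiplies $|y_t|$ by at most $Ct^2$. For small $\alpha$, it follows that $|y_T|\le\eta_T$, and that $|y_t|\ge\eta_t^{4/3}$ on $[T-L,T]$. On that interval $(a_t^2-1)z_t^2=O(\eta_t^3)$. Lemma 4 therefore shows that $\|U_t\|_*$ is nondecreasing there.

If $t-t_0$ is even and $\tilde a_t,\tilde a_{t+2}>1$, then
$$\tilde a_{t+4}-1\le(1-\rho)(\beta^2-1-\rho^2)\,\eta_t<0 .$$
So among any three consecutive times of this parity, one has $\tilde a<1$, and the following time $s$ has $x_s\ge\eta_s/2$. Some such $s$ lies in $[T-L,T-L+6]$. This gives the contradiction
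$$1+\tfrac12\beta^{L-6}\eta_T\le\|U_s\|_*\le\|U_T\|_*\le a_T+|y_T|+z_T\le1+(A+3)\eta_T .$$

Hence the second row of $U_T$ has norm above $2\eta_T/(1-\rho)$. All remaining steps together move it by at most $\eta_T/(1-\rho)$. So $(U_tU_t^\top)_{22}\ge\eta_T^2$ for every $t\ge T$.

For $t_0\le t<T$, the error is at least $|a_t^2-1|\ge\eta_tt^{-2}\ge\eta_T^2$. For $t<t_0$, it stays bounded away from zero as $\alpha\to0$. Now (11) completes the proof. ∎

## 5 Discussion

Muon's decoupled trajectories converge under both schedules, but in our example they attract nearby trajectories only with jitter. An argument that reduces Muon to scalar recursions therefore needs a transverse stability check before it says anything about long runs. Two questions remain open.

- *The range of decay factors.* We do not know whether Theorem 1 holds on the whole range $[2/3,1)$ used by Ma et al. Theorem 2 makes no claim for $\rho<0.9$.
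- *Larger initializations.* Our stability argument is local. We do not know whether jitter also creates alignment from initializations of moderate size.

## Appendix A: Proofs of auxiliary lemmas

### A.1 Proof of Lemma 1

Call $A=(x+x')/2$ and $B=(x-x')/2$ the two coordinates. We use three consequences of (3), all valid for $1\le\beta\le1.001$.

**(i)** *From any state, with probability at least $10^{-4}$, $v\le0.02\beta$ within two steps.* If $w\ge0.99$, require $|w-\xi|\le0.02$. Otherwise, first require $\xi\ge1.99$, which makes $w\ge1$.

**(ii)** *Let $n\ge3$ and $\beta^nv<0.1$. On an event on which the smaller coordinate is merely multiplied by $\beta^n$, the value of $w$ after $n$ steps has density at least $c_n>0$ on $[1.1,1.3]$.* Require $|w-\xi|\ge0.4$ for $n-2$ steps, each of which has probability at least $0.2$. Next require $|w-\xi|\in[0.1,0.69]$, which has probability at least $0.09$. The last step then has density $\rho$ on $[1.1,1.3]$.

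**(iii)** *If $w\in[1.1,1.3]$ and $v<0.1$, the updated larger coordinate has density $\rho$ on $(-\beta v,\beta v)$, where it becomes the smaller one.*

**Ergodicity.** For $V=v^{-1/2}$, equation (3) gives $\mathbb EV_+\le\rho^{1/2}V+3$.

Start from any state with $v\ge v_0$. Apply (i). Then apply (ii) with $n=3$ followed by (iii), once or twice, so that $B$ is the smaller coordinate. Finish with (ii), using $13$ steps in total. Before the last use of (iii), we can keep $v$ bounded below by discarding events of small probability. Thus $(|A|,B\operatorname{sign}A)$ has density bounded below on a rectangle $[1.1,1.3]\times(-v_1,v_1)$, uniformly over such starting states.

Harris' theorem (Hairer and Mattingly, 2011) states that this drift condition, together with such a minorization on sublevel sets of $V$, yields a unique stationary law $\pi$. It also gives $\pi(V)<\infty$, and total variation distance at most $CV\theta^t$ from $\pi$ at time $t$, for some $\theta<1$.

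**Part (a).** Swapping $x$ and $x'$, and negating $x'$, both commute with the chain. By uniqueness they preserve $\pi$.

**Part (b).** After four steps, $v_4\le\beta^4v$ always. Moreover, $v_4\le\beta^4v/2$ with probability at least a universal constant times $v$: use (i) if $v>0.05$, and (ii) then (iii) otherwise. By stationarity,
$$\mathbb Ev^n\le\beta^{4n}\big(\mathbb Ev^n-c_0\,\mathbb Ev^{n+1}\big),\qquad n\ge1,$$
for a universal $c_0>0$. Thus $\mathbb Ev^{n+1}\le Cn(1-\rho)\,\mathbb Ev^n$, and (b) follows by induction.

**Part (c).** The negative part of $\log|1-z\xi|$ has fourth moment bounded uniformly in $z\ge0$. The positive part of $\log|m_g|$ is at most $\log(1+2/\min\{|x|,|x'|\})$. So the first summand has $L^4$ norm $O(\log N)$, and by the density bound all later ones have $L^4$ norm $O(1)$.

After $\lceil\log^2N\rceil$ steps, the chain can be coupled to a stationary one except with probability $O(N^{-1})$. Geometric mixing and bounded fourth moments make the stationary covariances summable. Chebyshev's inequality gives the claim. The same argument applies to $|x|$. ∎

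### A.2 A regularity estimate

From here on, expectations are stationary and $C$ is universal. The variable $|\xi-w|/v$ has density
$$\psi(s)=\mathbb E\big[v\,\big(\mathbf 1_{[1,2]}(w+sv)+\mathbf 1_{[1,2]}(w-sv)\big)\big],\qquad s\ge0 .$$

**Lemma 5.** $|\psi(s)-\psi(0)|\le C\min\{s^{3/2},1\}$.

*Proof.* Put $\ell=1/(1-\rho)$ and $(a,b)=(\beta|w-\xi|,\beta v)$. All variables lie in $[0,3]$. Given $(w,v)$, the density of $a$ is
$$Q(w,a)=\rho\,[\mathbf 1_{[1,2]}(w+\rho a)+\mathbf 1_{[1,2]}(w-\rho a)]\le2 .$$
By (3), $\mathbb P(v\in I)\le2|I|+\mathbb P(v\in\rho I)$ for every interval $I$. Iterating, and using $v>0$, shows that $b$ has a density $q\le2\ell$.

Hence $(a,b)$ has a density $\mu(a,b)\le2q(b)$, and $(w,v)$ has density
$$p(w,v)=\mathbf 1_{w>v}\,[\mu(w,v)+\mu(v,w)] .$$
Stationarity reads
$$\mu(a,b)=\rho\int_{\rho b}^\infty Q(w,a)\,[\mu(w,\rho b)+\mu(\rho b,w)]\,dw. \tag{12}$$
In particular, $\mu$ is $C\ell$-Lipschitz in its first argument.

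*Regularity in the second argument.* Let $\Omega(h)$ be the essential supremum of $\|\mu(\cdot,b)-\mu(\cdot,b')\|_{L^1}$ over $|b-b'|\le h$. Since $\int Q(w,a)\,da=1$, equation (12) gives $\Omega(h)\le\rho\,\Omega(h)+C\ell h$. So $\Omega(h)\le C\ell^2h$.

It follows that $q$ is $C\ell^2$-Lipschitz. For $b\ge1/2$, Lemma 1(b) then gives
$$q(b)^2\le C\ell^2\,\mathbb P(\beta v\ge b)\le C\ell^2\,\mathbb Ev^7\le C\ell^{-4}.$$
Therefore, for $b,b'\ge1/2$ at distance $h$,
$$\|\mu(\cdot,b)-\mu(\cdot,b')\|_{L^1}\le C\min\{\ell^2h,\ell^{-2}\}\le C\sqrt h .$$

*Regularity in the first argument.* The event $a<b$ has conditional probability at most $2v$. By Cauchy–Schwarz and Lemma 1(b), for $|I|\le3$,
$$\mathbb P(w\in I)\le2|I|+2\,\mathbb E[v;\ b\in I]\le2|I|+2\sqrt{2\ell|I|\,\mathbb Ev^2}\le C\sqrt{|I|}.$$
Hence
$$\|\mu(a,\cdot)-\mu(a',\cdot)\|_{L^1}\le\mathbb E|Q(w,a)-Q(w,a')|\le C\sqrt{|a-a'|}.$$

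*Conclusion.* We also have $\mu(a,b)\le C$ for $b\ge1/2$, which controls the indicator in $p$. Together these bounds give
$$\|p(w,\cdot)-p(w',\cdot)\|_{L^1}\le C\sqrt{|w-w'|}\qquad(w,w'\ge1/2).$$
For $s\le1/6$, the definition of $\psi$ now yields
$$|\psi(s)-\psi(0)|\le3\sum_{j=1}^2\int_0^{3s}\|p(j-t,\cdot)-p(j+t,\cdot)\|_{L^1}\,dt\le Cs^{3/2}.$$
For larger $s$, use $\psi\le6$. ∎

### A.3 Proof of Lemma 2

Put
$$\Lambda(z)=\int_1^2\log|1-z\xi|\,d\xi,\qquad c=\tfrac12\big(1-\sqrt{1-g^2}\big)\in[g^2/4,\,g^2/2],\qquad\bar u=w+\epsilon'gv .$$
By (4) and Lemma 1(a),
$$2\gamma(g)=\mathbb E\Lambda(c/\bar u)+\mathbb E\Lambda\big((1-c)/\bar u\big). \tag{13}$$
The function $\Lambda$ is continuous, bounded below, and at most $\log^+(2z)$. Since $\bar u\ge\min\{|x|,|x'|\}$, we have $\mathbb P(\bar u\le s)\le4s$.

**Step 1: the limit $\rho\to1$.** The chain $u\mapsto|u-\xi|$ on $[0,2]$ has the classical stationary density $\frac23\mathbb P(\xi>u)$, as substitution confirms. It is unique by the minorization in (ii). So as $\rho\to1$, the stationary law of $|x|$ converges to it.

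By Lemma 1(b), so does the law of $\bar u$, uniformly in $g$. The tail bound on $\bar u$ gives uniform integrability. Hence $2\gamma(g)\to\Gamma(c)+\Gamma(1-c)$ uniformly in $g$, where, with $\xi'$ an independent copy of $\xi$,
$$\Gamma(c)=\tfrac23\,\mathbb E\,F_c(\xi',\xi),\qquad F_c(a,b)=\int_0^a\log|1-cb/u|\,du .$$

**Step 2: the limit is negative.** Integrating,
$$F_c(a,b)=\begin{cases}-a\,\mathsf h(cb/a),&cb\le a,\\cb\,\mathsf h\big(a/(cb)\big),&cb>a.\end{cases}$$
We claim that $\Gamma(c)<0$ for all $c\in(0,1)$. By symmetry and homogeneity, it suffices to show that $F_c(1,t)+F_c(t,1)<0$ for $t\in[1/2,1]$. This is clear when $c\le t$.

For $c>t$, the sum equals $c\,\mathsf h(t/c)-\mathsf h(ct)$. It vanishes at $c=1$, and its derivative in $c$ is
$$\log\frac c{c-t}-t\log\frac{1-ct}{ct}.$$
This is positive, because $c-t\le c^2/2\le c^2t$ implies $c/(c-t)\ge1/(ct)$. The claim follows.

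By compactness, for any fixed $g_0>0$ and all $\rho$ close enough to $1$, we have $\gamma(g)<5\log\rho$ on $[g_0,1]$.

**Step 3: an exact identity.** By (3), $w_+v_+=\beta^2wv\,|1-\xi/w|$. The logarithms are integrable, since $v$ has a bounded density. Stationarity therefore gives
$$\mathbb E\Lambda(1/w)=2\log\rho. \tag{14}$$

**Step 4: the second term of (13) exceeds (14) by at most $Cc$.** Let $g\le1/4$ and $\Psi(s)=\int_1^2\log|s-\xi|\,d\xi$. Then
$$
\Lambda\Big(\frac{1-c}{\bar u}\Big)-\Lambda\Big(\frac1w\Big)\le\Big[\Psi\Big(\frac{\bar u}{1-c}\Big)-\Psi(\bar u)\Big]+\big[\Psi(\bar u)-\Psi(w)\big]-\log\frac{\bar u}w .
$$
We bound the three expectations in turn.

For the first, $\Psi'(s)=\log|s-1|-\log|s-2|$ is unbounded above only near $s=2$. As a function of $\xi$, the next value $\bar u_+$ has slope $\pm\beta$ unless $\xi$ lies between $|x|$ and $|x'|$. In that case $\bar u_+\le\beta^2(1+g)<3/2$. So $\bar u$ has density at most $2$ above $3/2$. Integrating $\Psi'$ bounds the first expectation by $Cc$.

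For the second, average over $\epsilon'$ and use $\int_0^\infty\log|1-g^2/s^2|\,ds=0$. By Lemma 5,
$$\mathbb E[\Psi(\bar u)-\Psi(w)]=\frac12\int_0^\infty\log\Big|1-\frac{g^2}{s^2}\Big|\,\big(\psi(s)-\psi(0)\big)\,ds\le Cg^2 .$$
Here the range $s\le2g$ contributes $O(g^{5/2})$, and on $s>2g$ the logarithm is $O(g^2/s^2)$.

The third equals $-\frac12\mathbb E\log(1-g^2v^2/w^2)\le g^2$.

**Step 5: the first term of (13) gains more.** If $\bar u\ge2c$, then $\Lambda(c/\bar u)\le-c/\bar u$. The event $\bar u<2c$ contributes at most $\mathbb E\log^+(2c/\bar u)\le8c$. Combining this with (13), (14) and Step 4,
$$2\big(\gamma(g)-\log\rho\big)\le c\,\Big(C-\mathbb E\big[\bar u^{-1};\ \bar u\ge2c\big]\Big).$$

The limiting density of $\bar u$ equals $2/3$ on $(0,1)$. So the last expectation tends to infinity as $(g,\rho)\to(0,1)$. Hence there are universal $g_0>0$ and $\rho_1<1$ such that $\gamma(g)<\log\rho$ whenever $0<g\le g_0$ and $\rho\in[\rho_1,1)$. Applying Step 2 with this $g_0$ completes the proof. ∎
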